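# A Geometric Criterion for Trade-off Solutions of Convex Lipschitz Ky Fan Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** A generalized Ky Fan inequality problem that is cone-convex in its last variable need not have a strong solution. We determine, up to absolute constants, which trade-offs between gain and loss can be guaranteed instead for all such problems with continuous data and Lipschitz constant one on a given compact convex subset of a normed space. The answer is a summability condition on the heights of the simplices in the set. It is obtained for values in $L^p$, $1<p<\infty$, and for the class of all closed convex cones in normed spaces. The critical Hölder exponent for Sobolev-type ellipsoids and two stability results follow.

**Keywords** Generalized Ky Fan inequality problems · Trade-offs · Strict efficiency · Cones with empty interior · Kolmogorov widths · Stability

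## 1 Introduction

In what follows, $X$ and $Z$ are real normed spaces and $Y$ is a quasicomplete locally convex Hausdorff space. A closed convex cone $C\subset Z$ orders $Z$, with $z\le z'$ meaning $z'-z\in C$. We fix a nonempty compact convex set $E\subset X$ and a nonempty closed convex set $D\subset Y$.

Given $S:E\to2^E$, $T:E\to2^D$ and $f:E\times D\times E\to Z$, call a pair $(x,y)$ *feasible* if $x\in S(x)$ and $y\in T(x)$. A *strong solution* of the generalized Ky Fan inequality problem is a feasible pair $(\bar x,\bar y)$ with

$$f(\bar x,\bar y,u)\ge0,\quad\forall u\in S(\bar x).\tag{1}$$

The scalar prototype is due to Fan [1]. Extending work of Fu [2], Hou, Gong and Yang [3] proved existence and stability for (1) with no interior or base condition on the cone. Their motivating spaces were $\ell^p$ and $L^p$. They assume that $f(x,y,\cdot)$ is properly $C$-quasiconvex in the sense of Ferro [4], which forces all criteria to share a minimizer on every segment. Ordinary convexity cannot replace this assumption: (1) has no solution for $f(x,y,u)=(u-x,x-u)$ with $S\equiv[0,1]$ and $C=\mathbb R^2_+$. Other sufficient conditions for strong solvability are given by Uderzo [5].

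We ask how much of (1) survives under ordinary convexity. Put

$$\gamma(z):=\operatorname{dist}(z,C),\qquad\lambda(z):=\operatorname{dist}(z,-C).$$

For $z=f(\bar x,\bar y,u)$, these numbers measure the *gain* and the *loss* of the deviation $u$. In $L^p$ they equal $\|z^-\|$ and $\|z^+\|$. Inequality (1) says that no deviation has a gain. We look for a feasible pair satisfying the trade-off inequality

$$\gamma(f(\bar x,\bar y,u))\le\omega\big(\lambda(f(\bar x,\bar y,u))\big),\quad\forall u\in S(\bar x),\tag{2}$$

where $\omega$ is continuous, nondecreasing and zero at $0$.

For a normal cone, (2) is a quantitative form of strict efficiency, which Bednarczuk [6] uses to prove stability of minimal points. With linear $\omega$ it is the super efficiency of Borwein and Zhuang [7], which extends Geoffrion's bounded trade-offs [8]. Existence results for such refinements of efficiency usually rest on scalarization, and so require a base of $C$, or a bounded one (see [7, 9]). Without a bounded base, super efficient points may fail to exist [10]. The positive cone of an infinite-dimensional $L^p$, $1<p<\infty$, has no bounded base. Hölder estimates for vector equilibria were obtained in [11] under strong pseudomonotonicity.

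We show that the geometry of $E$ can take the place of these assumptions. Consider problems that satisfy the continuity and diagonal hypotheses of [3] and are $C$-convex and $1$-Lipschitz in $u$. Let $r$ be a positive, bounded, nondecreasing continuous function on $(0,\infty)$. Up to absolute constants, all $L^p$-valued problems of this kind have a solution with

$$\text{loss}\ \ge\ \text{gain}\cdot r(\text{gain})$$

if and only if

$$\sum_j r(h_j)^q\le1,\qquad 1/p+1/q=1,$$

for the heights $h_j$ of every simplex in $E$. Heights are defined in Definition 2.2, and the constants are given in Theorems 3.1 and 3.2. The case $p=\infty$, where heights are ordinary altitudes, settles the same question for the class of all cones. Necessity already holds for vector variational inequalities with finitely many monotone criteria. We know of no earlier criterion of this kind for infinite-dimensional $E$.

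Section 2 contains the definitions and a selection lemma in $L^p$. The criterion is proved in Sect. 3. In Sect. 4 we compute Hölder exponents and recover the existence theorem of [3] for normed $X$ and $Z$. Stability is treated in Sect. 5.

## 2 Preliminaries

The functions $\gamma$ and $\lambda$ are sublinear, and $\lambda(z)=\gamma(-z)$. With respect to the order, $\gamma$ is nonincreasing and $\lambda$ is nondecreasing. Both are $1$-Lipschitz for the seminorm

$$|z|_C:=\max\{\gamma(z),\lambda(z)\}\le\|z\|,$$

which is equivalent to the norm when $C$ is normal. A map into $Z$ is both $C$-continuous and $(-C)$-continuous, in the terminology of [3], exactly when it is continuous for $|\cdot|_C$.

A map $g$ from a convex set into $Z$ is *naturally $C$-quasiconvex* [12] if, for all $u_1,u_2$ and $t\in[0,1]$, there is $t'\in[0,1]$ with

$$g(tu_1+(1-t)u_2)\le t'g(u_1)+(1-t')g(u_2).$$

It is *$C$-convex* if one can always take $t'=t$, and *properly $C$-quasiconvex* if one can always take $t'\in\{0,1\}$.

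**Definition 2.1** A *problem on $E$* is a triple $(f,T,S)$ such that:

(i) $S$ is upper and lower semicontinuous, with nonempty closed convex values.

(ii) $T$ is upper semicontinuous, with nonempty compact convex values.

(iii) $f$ is continuous for $|\cdot|_C$, and $f(x,y,x)\ge0$ for every feasible pair.

The problem is *admissible* if, for every feasible pair, $f(x,y,\cdot)$ is $C$-convex and $1$-Lipschitz on $S(x)$.

Other Lipschitz constants are handled by scaling $f$.

From now on, $1<p\le\infty$ and $1/p+1/q=1$. For $p<\infty$, we say that $(Z,C)$ is *of class $p$* if it is a space $L^p(\Omega)$ with its positive cone. This includes $\ell^p$ and $\ell^p_N=(\mathbb R^N,\|\cdot\|_p)$. By convention, **every** pair $(Z,C)$ is of class $\infty$.

A *modulus* is a continuous nondecreasing function $r:[0,\infty)\to[0,1]$ that is positive on $(0,\infty)$.

**Definition 2.2** Let $F$ be a convex subset of a seminormed space. Points $v_0,\dots,v_N\in F$ form a *$p$-simplex with heights* $h_1,\dots,h_N>0$ if

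$$\Big\|\sum_{j=1}^Nt_j(v_j-v_0)\Big\|\ge\|(h_jt_j)_j\|_p,\quad\forall t\in\mathbb R^N.\tag{3}$$

For a modulus $r$, set

$$\sigma_p(F,r):=\sup\Big(\sum_{j=1}^Nr(h_j)^q\Big)^{1/q}.$$

The supremum runs over all $N$ and all $p$-simplices in $F$ with their heights, and is $0$ if there are none.

For $p=\infty$, (3) says that $h_j$ is at most the distance from $v_j$ to the affine hull of the other vertices. Every $p$-simplex is an $\infty$-simplex with the same heights, so $\sigma_p\le\sigma_\infty$.

**Lemma 2.1** *If $F$ is totally bounded, then $\sigma_\infty(F,r)\le1$ for some modulus $r$.*

*Proof* We may assume that $d:=\operatorname{diam}F>0$. In an $\infty$-simplex, $h_j\le d$ and $\|v_i-v_j\|\ge h_j$ for $i\ne j$. Hence the number of heights exceeding $2^{-k}d$ is at most some $n_k\ge1$ depending only on $F$ and $k$. Choose $r$ with $r(2^{1-k}d)\le2^{-k}/n_k$ for all $k\ge1$. The heights in $(2^{-k}d,2^{1-k}d]$ then contribute at most $2^{-k}$ to $\sum_jr(h_j)$. □

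The next lemma is the main tool. Selecting almost disjoint functions, and passing to a diagonally dominant random submatrix, are known methods of Banach space theory (see Dor [13] and Bourgain and Tzafriri [14]). We need a weighted version, because deviations of all sizes must be treated at once.

**Lemma 2.2** *Let $w_1,\dots,w_N$ be unit vectors in $L^p(\Omega)$, or in $\ell^\infty_M$ if $p=\infty$. Let $\mu_j\ge0$ and $s_j>0$ satisfy*

$$\Big\|\sum_j\mu_j|w_j|\Big\|_p\le\sum_j\mu_js_j=1.$$

*Then there is a set $J$ of indices such that $\|(s_j)_{j\in J}\|_q\ge2^{-9}$ and*

$$\Big\|\sum_{j\in J}t_jw_j\Big\|_p\ge\frac14\|t\|_p,\quad\forall t\in\mathbb R^J.\tag{4}$$

*Proof* Suppose first that $p=\infty$. For each $i$ choose a coordinate $k_i$ with $|w_i(k_i)|=1$. Then $\sum_j\mu_j|w_j(k_i)|\le1$, and in particular $\mu_i\le1$. Form a random set $I$ by including each $i$ independently with probability $\mu_i/4$. The sum $\sum_{j\in I\setminus\{i\}}|w_j(k_i)|$ has mean at most $1/4$ and is independent of the event $i\in I$. Let $J$ consist of those $i\in I$ for which this sum is at most $1/2$. By Markov's inequality, $\mathbb P(i\in J)\ge\mu_i/8$, so $\sum_{i\in J}s_i\ge1/8$ for some outcome. Evaluating at $k_i$, where $|t_i|$ is largest, gives (4).

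Now let $p<\infty$. Put

$$V:=\sum_j\mu_j|w_j|,\qquad\theta_j:=s_j^{q-1},\qquad\kappa:=16^{1-q}.$$

Thus $\theta_j^{p-1}=s_j$, $\theta_j^p=s_j^q$ and $\kappa^{p-1}=1/16$. We proceed in three steps.

(I) *Discarding functions that are small relative to $V$.* Let $\Omega_i:=\{\theta_i|w_i|\le\kappa V\}$. Then

$$\sum_i\mu_is_i\int_{\Omega_i}|w_i|^p=\sum_i\mu_i\int_{\Omega_i}|w_i|\,(\theta_i|w_i|)^{p-1}\le\kappa^{p-1}\int V^p\le\frac1{16}.$$

Therefore the set $I_0:=\{i:\int_{\Omega_i}|w_i|^p\le1/8\}$ satisfies $\sum_{i\in I_0}\mu_is_i\ge1/2$. For $i\in I_0$ we have $\theta_i>\kappa\mu_i$, since otherwise $\Omega_i=\Omega$.

(II) *Finding disjoint supports.* Form a random set $I\subset I_0$ by including each $i\in I_0$ independently with probability $\pi_i:=\kappa\mu_i/(64\theta_i)<1$. For $i\in I_0$, put

$$W_i:=\sum_{j\in I\setminus\{i\}}\theta_j|w_j|,\qquad U_i:=\{\theta_i|w_i|>8W_i\}.$$

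These are independent of the event $i\in I$, and $\mathbb EW_i\le\kappa V/64$ pointwise. By Markov's inequality, a point outside $\Omega_i$ lies outside $U_i$ with probability at most $1/8$. Hence

$$\mathbb E\int_{\Omega\setminus U_i}|w_i|^p\le\frac14.$$

Let $I_1:=\{i\in I:\int_{U_i}|w_i|^p\ge1/2\}$. Then $\mathbb P(i\in I_1)\ge\pi_i/2$, so we can fix an outcome with

$$\sum_{i\in I_1}\theta_i^p\ge\frac{\kappa}{128}\sum_{i\in I_0}\mu_is_i\ge\frac{\kappa}{256}.\tag{5}$$

The sets $U_i$, $i\in I_1$, are pairwise disjoint. The functions $\varphi_i:=1_{U_i}|w_i|^{p-1}\operatorname{sgn}w_i$ have $L^q$ norm at most $1$. Consequently,

$$\langle\varphi_i,w_i\rangle\ge\frac12\quad(i\in I_1),\qquad\sum_{i\in I_1}|\langle\varphi_i,z\rangle|^p\le\|z\|_p^p\quad(z\in L^p).\tag{6}$$

(III) *Bounding the off-diagonal terms.* For $i,j\in I_1$, put $B_{ij}:=|\langle\varphi_i,w_j\rangle|$ if $i\ne j$, and $B_{ii}:=0$. We have

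$$\sum_jB_{ij}\theta_j\le\int_{U_i}|w_i|^{p-1}W_i\le\frac{\theta_i}8.\tag{7}$$

Let $c_j:=\theta_j^{1-p}\sum_i\theta_i^{p-1}B_{ij}$. Multiplying (7) by $\theta_i^{p-1}$ and summing gives $\sum_j\theta_j^pc_j\le\frac18\sum_i\theta_i^p$. Thus $J:=\{j\in I_1:c_j\le1/4\}$ carries at least half of the sum in (5), and

$$\|(s_j)_{j\in J}\|_q\ge(\kappa/512)^{1/q}=2^{-4-5/q}\ge2^{-9}.$$

For $t\in\mathbb R^J$, Hölder's inequality and (7) give

$$\sum_{i\in J}\Big(\sum_{j\in J}B_{ij}|t_j|\Big)^p\le\sum_{i\in J}\Big(\frac{\theta_i}8\Big)^{p-1}\sum_{j\in J}B_{ij}\theta_j^{1-p}|t_j|^p\le8^{1-p}\sum_{j\in J}c_j|t_j|^p\le4^{-p}\|t\|_p^p.$$

Together with (6), this yields $\|\sum_{j\in J}t_jw_j\|_p\ge(\frac12-\frac14)\|t\|_p$. □

For a modulus $r$ and $K\ge0$, define

$$m_K(z):=\gamma(z)\,r(\gamma(z)/4)-K\lambda(z).$$

This function is continuous for $|\cdot|_C$ and nonincreasing with respect to the order.

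**Lemma 2.3** *Let $F$ be a convex subset of a seminormed space, $u_1,\dots,u_N\in F$ and $v_0\in\operatorname{co}\{u_j\}$. Let $A$ be a linear map from $\operatorname{span}\{u_j-v_0\}$ into $L^p(\Omega)$, or into $\ell^\infty_M$ if $p=\infty$, with $\|Av\|\le\|v\|$. If $m_K(A(u_j-v_0))>0$ for all $j$, then $K<2^{10}\sigma_p(F,r)$.*

*Proof* The hypothesis also holds for some $K'>K$. Put $z_j:=A(u_j-v_0)$ and $c_j:=\|z_j\|\ge\gamma(z_j)>0$, and let

$$w_j:=z_j/c_j,\qquad s_j:=2r(c_j/4)/K'.$$

Then $\|w_j^+\|\le s_j/2$. Write $v_0=\sum_j\alpha_ju_j$ as a convex combination. Since $\sum_j\alpha_jc_jw_j=0$,

$$\Big\|\sum_j\alpha_jc_j|w_j|\Big\|=2\Big\|\sum_j\alpha_jc_jw_j^+\Big\|\le\sum_j\alpha_jc_js_j.$$

Apply Lemma 2.2 with $\mu_j$ proportional to $\alpha_jc_j$. For the resulting set $J$,

$$\Big\|\sum_{j\in J}t_j(u_j-v_0)\Big\|\ge\Big\|\sum_{j\in J}t_jc_jw_j\Big\|\ge\|(t_jc_j/4)_{j\in J}\|_p.$$

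So $v_0$ and the points $u_j$, $j\in J$, form a $p$-simplex with heights $c_j/4$. Hence $2\sigma_p(F,r)/K'\ge2^{-9}$. □

General cones are reduced to $\mathbb R^N_+$ as follows.

**Lemma 2.4** *For any $z_1,\dots,z_N\in Z$, there is an order-preserving linear map $\Phi:Z\to\ell^\infty_N$ such that $\|\Phi z\|\le|z|_C$ for all $z$ and $m_K(\Phi z_j)\ge m_K(z_j)$ for all $j$.*

*Proof* By the Hahn–Banach theorem, there are functionals $\varphi_j$ of norm at most $1$, nonnegative on $C$, with $\varphi_j(z_j)=-\gamma(z_j)$. They satisfy $-\gamma\le\varphi_j\le\lambda$ on $Z$. Take $\Phi:=(\varphi_1,\dots,\varphi_N)$. Then $\gamma(\Phi z_j)=\gamma(z_j)$ and $\lambda(\Phi z_j)\le\lambda(z_j)$. □

## 3 Existence of Solutions

We begin with the fixed-point argument. Taking the convex hull of a set of maximizers is a device of Shafer and Sonnenschein [15], and the map $T$ is handled as in [3]. For the theorems of Berge and of Kakutani, Fan and Glicksberg, see [16].

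**Lemma 3.1** *Let $(f,T,S)$ be a problem on $E$. Suppose that for every feasible pair $(x,y)$ there is $u\in S(x)$ with $m_K(f(x,y,u))>0$. Then there are a feasible pair $(x,y)$, points $u_1,\dots,u_N\in S(x)$ and $x'\in\operatorname{co}\{u_j\}$ such that $g:=f(x,y,\cdot)$ satisfies*

$$m_K(g(u_j)-g(x'))>0,\quad j=1,\dots,N.\tag{8}$$

*Proof* The set $L:=\overline{\operatorname{co}}\,T(E)$ is compact, because $T(E)$ is compact and $Y$ is quasicomplete. For $(x,y)\in E\times L$, let $Q(x,y)$ be the set of maximizers of $m_K(f(x,y,\cdot))$ on $S(x)$. By Berge's theorem, $Q$ is upper semicontinuous with nonempty compact values. The same holds for $\overline{\operatorname{co}}\,Q$, since $E$ is compact and balls are convex. The Kakutani–Fan–Glicksberg theorem gives a pair with

$$x\in\overline{\operatorname{co}}\,Q(x,y)\subset S(x),\qquad y\in T(x).$$

On $Q(x,y)$, the function $m_K\circ g$ is a positive constant and $\gamma\circ g$ is bounded. For all $u,x'\in E$,

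$$\gamma(g(u)-g(x'))\ge\gamma(g(u))-\gamma(g(x')),\qquad\lambda(g(u)-g(x'))\le\lambda(g(u))+\gamma(g(x')).$$

Moreover, $\gamma(g(x'))\to\gamma(g(x))=0$ as $x'\to x$, and $a\mapsto a\,r(a/4)$ is increasing and uniformly continuous on bounded intervals. So if $x'\in\operatorname{co}Q(x,y)$ is close enough to $x$, then $m_K(g(u)-g(x'))>0$ for all $u\in Q(x,y)$. Write such an $x'$ as a convex combination of points $u_j\in Q(x,y)$. □

**Theorem 3.1** *Let $(Z,C)$ be of class $p$, and let $r$ be a modulus with $\sigma:=\sigma_p(E,r)<\infty$. Then every admissible problem on $E$ has a feasible pair $(\bar x,\bar y)$ such that*

$$\gamma(z)\,r(\gamma(z)/4)\le2^{10}\sigma\,\lambda(z)\quad\text{for all }z=f(\bar x,\bar y,u),\ u\in S(\bar x).\tag{9}$$

*Proof* Put $K:=2^{10}\sigma$ and suppose that there is no such pair. Take $g$, $u_j$ and $x'$ from Lemma 3.1, and let $\Delta:=\operatorname{co}\{u_j\}$. On $\Delta$, the map $g$ is $C$-convex and $1$-Lipschitz.

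If $p=\infty$, apply Lemma 2.4 to the vectors $g(u_j)-g(x')$ and replace $g$ by $\Phi\circ g$. This preserves convexity, the Lipschitz bound and (8). In all cases, $g$ now takes values in a reflexive space, namely $L^p(\Omega)$ or $\ell^\infty_N$.

A Lipschitz map from an open subset of a finite-dimensional space into a reflexive space is differentiable almost everywhere (see [17, Chap. 6]). Hence we can choose $v_0$ in the relative interior of $\Delta$ such that $g|_\Delta$ has a derivative $A$ at $v_0$, and so close to $x'$ that (8) holds with $v_0$ in place of $x'$. Clearly $\|A\|\le1$. Since $g$ is convex and the cone is closed,

$$A(u_j-v_0)\le g(u_j)-g(v_0).$$

Thus $m_K(A(u_j-v_0))>0$ for all $j$. Lemma 2.3 gives $K<2^{10}\sigma$, a contradiction. □

Inequality (9) is (2) with $\omega$ defined by

$$\omega(t)\,r(\omega(t)/4)=2^{10}\sigma t.\tag{10}$$

By Lemma 2.1, every compact convex $E$ admits such an $\omega$ that serves for all cones and all admissible problems at once.

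We next prove that the condition on $\sigma_p$ is necessary.

**Theorem 3.2** *Let $r$ be a modulus, $K\ge1$ and $\sigma_p(E,r)>2K$. Then there are a simplex $\Delta\subset E$ and a $C^1$ map $G:X\to\ell^p_{N+1}$ with convex components such that:*

(i) *The problem with $S\equiv\Delta$, constant singleton $T$ and $f(x,u):=G'(x)(u-x)$ is admissible.*

(ii) *For every $x\in\Delta$ there is $u\in\Delta$ such that $z=f(x,u)$ satisfies*

$$\gamma(z)\,r(4\gamma(z))>K\lambda(z).\tag{11}$$

*Proof* Choose a $p$-simplex $v_0,\dots,v_N$ in $E$ with $R:=\|(r(h_j))_j\|_q>2K$, and let $\Delta$ be its convex hull. The proof has four steps.

(I) *A linear system of criteria.* Put $\rho_j:=r(h_j)/R\in(0,1/2)$ and $\theta_j:=\rho_j^{q-1}$. Then

$$\|\rho\|_q=\|\theta\|_p=\langle\rho,\theta\rangle=1.$$

Let $\Xi:X\to\ell^p_N$ be a continuous linear map with $\Xi(v_j-v_0)=h_je_j$. On $X_0:=\operatorname{span}\{v_j-v_0\}$ it is injective and, by (3), has norm at most $1$. Choose $\beta<1/2$ with $\beta(1-\rho_j^q)>1/4$ for all $j$, and define

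$$\Lambda v:=\beta\big(\langle\rho,\Xi v\rangle\theta-\Xi v\big).$$

This map has norm at most $2\beta$ on $X_0$, and its components satisfy

$$\sum_i\rho_i\Lambda_i=0.\tag{12}$$

Since $\Lambda(v_j-v_0)=\beta h_j(\rho_j\theta-e_j)$, we also have

$$\Lambda_j(v_j-v_0)<-\frac{h_j}4,\qquad\|(\Lambda(v_j-v_0))^+\|_p\le\beta h_j\rho_j<\frac{h_jr(h_j)}{4K}.\tag{13}$$

(II) *The map $G$.* Let $G_0(x):=\frac\eta2\|\Xi(x-v_0)\|_2^2$, with $\eta>0$ so small that $\|G_0'(x)\|\le1-2\beta$ on $E$. For $\varepsilon>0$, to be chosen later, put

$$\chi(t):=\min\{1,\max\{0,1+t/\varepsilon\}\},\qquad G_i(x):=\int_0^{\Lambda_i(x-v_0)}\chi(t)\,dt\quad(1\le i\le N).$$

All these components of $G$ are convex and $C^1$. The components of $f$ are

$$f_0(x,u)=\eta\langle\Xi(x-v_0),\Xi(u-x)\rangle,\qquad f_i(x,u)=\chi(\Lambda_i(x-v_0))\,\Lambda_i(u-x).$$

As $0\le\chi\le1$, assertion (i) follows.

(III) *Points near $v_0$.* By (13) there is $\delta>0$, independent of $\varepsilon$, such that for all $j$ and all $x\in\Delta$ with $\|\Xi(x-v_0)\|_2<\delta$,

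$$\Lambda_j(v_j-x)<-\frac{h_j}4,\qquad\|(\Lambda(v_j-x))^+\|_p+|f_0(x,v_j)|<\frac{h_jr(h_j)}{4K}.$$

Given such an $x$, (12) provides $j$ with $\Lambda_j(x-v_0)\ge0$, and hence $\chi(\Lambda_j(x-v_0))=1$. For $z=f(x,v_j)$ we obtain $\gamma(z)>h_j/4$ and $K\lambda(z)<h_jr(h_j)/4$. This proves (11).

(IV) *The remaining points.* Let $x\in\Delta$ with $\|\Xi(x-v_0)\|_2\ge\delta$, and take $z=f(x,v_0)$. Then $z_0\le-\eta\delta^2$. Every other component has the form $-t\chi(t)$ and so is at most $\varepsilon$. Thus $\gamma(z)\ge\eta\delta^2$ and $\lambda(z)\le N\varepsilon$. Choosing $\varepsilon$ with $KN\varepsilon<\eta\delta^2r(4\eta\delta^2)$ gives (11). □

**Corollary 3.1** *Let $r$ be a modulus with $\sup_{t>0}r(2t)/r(t)<\infty$. The following are equivalent:*

(i) *$\sigma_p(E,r)<\infty$.*

(ii) *There is $K$ such that every admissible problem on $E$, with values in any pair of class $p$, has a feasible pair with $\gamma(z)r(\gamma(z))\le K\lambda(z)$ for all $z\in f(\bar x,\bar y,S(\bar x))$.*

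*Proof* The functions $r(t/4)$, $r(t)$ and $r(4t)$ are comparable. Apply Theorems 3.1 and 3.2. □

*Remark 3.1* For $p<\infty$, every infinite-dimensional $L^p(\Omega)$ contains each $\ell^p_{N+1}$ isometrically as a sublattice. The criterion is therefore necessary for each such space separately. For $p=\infty$ the same applies to $c_0$. We do not claim necessity for the narrower class of optimization problems, in which $f(x,y,u)=g(u)-g(x)$ and $S$ is constant.

## 4 Applications

We first bound heights by Kolmogorov widths. Let $d_n(E)$ be the infimum of $\sup_{v\in E}\operatorname{dist}(v,H)$ over affine subspaces $H\subset X$ of dimension at most $n$. Put

$$\tau:=\max\{0,\,1/p-1/2\}.$$

**Lemma 4.1** *Let $h_1\ge h_2\ge\cdots$ be the heights of a $p$-simplex in $E$. Then $h_N\le\sqrt{8N}\,d_{\lfloor N/2\rfloor}(E)$. If $X$ is a Hilbert space, then $h_N\le4N^{-\tau}d_{\lfloor N/2\rfloor}(E)$.*

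*Proof* We use the standard rank argument for perturbations of the identity matrix. Discard the vertices after $v_N$, and let $d>d_{\lfloor N/2\rfloor}(E)$. Write $v_j-v_0=a_j+b_j$, where the $a_j$ lie in a subspace of dimension at most $N/2$ and $\|b_j\|\le2d$.

Let $\xi_i$ be the coordinate functionals of the basis $(v_j-v_0)$ of its span. By (3),

$$\Big\|\sum_ic_i\xi_i\Big\|\le\|c\|_q/h_N.\tag{14}$$

Extend each $\xi_i$ to $X$ with the same norm. In the Hilbert case use the orthogonal projection, so that (14) is preserved.

The matrix $B:=(\xi_i(b_j))$ differs from the identity by a matrix of rank at most $N/2$. So at least $N/2$ of its singular values are at least $1$. Hence

$$N/2\le\sum_{i,j}B_{ij}^2\le N^2(2d/h_N)^2,$$

which gives the first estimate.

In the Hilbert case, apply (14) to unit vectors $c$, and also average its square over sign vectors $c$. This gives $\sum_i\|\xi_i\|^2\le\min\{N,N^{2/q}\}/h_N^2=N^{1-2\tau}/h_N^2$. Estimating the trace norm of $B$, we obtain

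$$N/2\le\Big(\sum_i\|\xi_i\|^2\Big)^{1/2}\Big(\sum_j\|b_j\|^2\Big)^{1/2}\le2dN^{1-\tau}/h_N.\qquad\square$$

*Example 4.1* Let $p\ge2$, and let $E\subset\ell^2$ be the ellipsoid with positive semiaxes $a_1\ge a_2\ge\cdots\to0$. The points $0,a_1e_1,\dots,a_Ne_N$ form a $p$-simplex with heights $a_j$, and $d_n(E)\le a_{n+1}$. Therefore

$$\sum_nr(a_n)^q\le\sigma_p(E,r)^q\le2\sum_nr(4a_n)^q,$$

and the criterion reduces to the convergence of a series.

For $0<\nu\le1$, call a feasible pair a *$\nu$-Hölder solution with constant $K$* if it satisfies (2) with $\omega(t)=Kt^\nu$. Put

$$\alpha:=1/\nu-1,\qquad r_\alpha(t):=\min\{1,t^\alpha\}.$$

In an admissible problem, gains at a feasible pair never exceed $\operatorname{diam}E$. So if $\sigma_p(E,r_\alpha)<\infty$, Theorem 3.1 gives $\nu$-Hölder solutions with a constant independent of the problem. If $\sigma_p(E,r_\alpha)=\infty$, Theorem 3.2 shows that there is no such constant.

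For Sobolev-type ellipsoids, the failure can be concentrated in a single problem.

**Theorem 4.1** *Let $s>0$, $E:=\{x\in\ell^2:\sum_nn^{2s}x_n^2\le1\}$ and*

$$\nu^*:=\frac{q(s+\tau)}{1+q(s+\tau)}.$$

(i) *If $\nu<\nu^*$, then every admissible problem on $E$ with values in a pair of class $p$ has a $\nu$-Hölder solution, with a constant depending only on $s$, $p$ and $\nu$.*

(ii) *There is an admissible $\ell^p$-valued problem on $E$ that has no $\nu$-Hölder solution for any $\nu\in[\nu^*,1]$ and any constant.*

*Proof* (i) By Lemma 4.1, the ordered heights satisfy $h_N\le2^{s+2}N^{-s-\tau}$. The inequality $\nu<\nu^*$ means $\alpha q(s+\tau)>1$, so $\sigma_p(E,r_\alpha)<\infty$.

(ii) Losses at a given pair are bounded, so it suffices to treat $\nu=\nu^*$. Then $\alpha q(s+\tau)=1$. Let $I\subset\mathbb N$ be finite and nonempty, and put $H:=\sum_{n\in I}1/n$. The points $0$ and $2^{-k}n^{-s}e_n$, $n\in I$, form a $p$-simplex with heights

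$$h_n=2^{-k}n^{-s}(nH)^{-\tau}.$$

This is immediate for $p\ge2$ and follows from Hölder's inequality for $p<2$. Moreover,

$$\sum_{n\in I}r_\alpha(h_n)^q=2^{-k\alpha q}H^{1-\alpha q\tau},\qquad\alpha q\tau<1.$$

We can therefore choose pairwise disjoint sets $I_k$, $k\ge1$, such that the construction of Theorem 3.2 applies to the corresponding simplex $\Delta_k\subset2^{-k}E$ with $K_k:=k\,2^{(k+2)\alpha}$. In that construction, let $\Xi$ depend only on the coordinates in $I_k$. The resulting $f_k$ depends only on these coordinates and is $1$-Lipschitz in $u$ on all of $E$.

Let $S$ be constant with value $S_0:=\{\sum_kx^k:x^k\in\Delta_k\}$, a closed convex subset of $E$. Let $f:=(2^{-k}f_k)_k$, with values in $\ell^p$. This problem is admissible. Given $x\in S_0$ and $k$, change only the $k$th block of $x$, using the deviation supplied by (11). For the resulting $u\in S_0$, all other blocks of $z=f(x,u)$ vanish, and

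$$\gamma(z)^{1+\alpha}>2^{-(k+2)\alpha}K_k\,\lambda(z)=k\,\lambda(z).$$

Since $k$ is arbitrary, $x$ is not a $\nu^*$-Hölder solution for any constant. □

Thus the critical exponent is $2s/(2s+1)$ for values in $L^2$, and $s/(s+1)$ for the class of all cones. Outside Hilbert space, polynomial decay of the widths is not always enough.

**Theorem 4.2** *If $d_n(E)=O(n^{-s})$ with $s>1/2$, then for each $\nu<(2s-1)/(2s+1)$ all admissible problems on $E$, for all cones, have $\nu$-Hölder solutions with a common constant. There is a compact convex set $E\subset c_0$ with $d_n(E)=O(n^{-1/2})$ for which this conclusion fails for every $\nu\in(0,1]$.*

*Proof* In the first case, Lemma 4.1 gives $h_N=O(N^{1/2-s})$ uniformly over simplices. Since $\alpha(s-1/2)>1$, we have $\sigma_\infty(E,r_\alpha)<\infty$.

For the second assertion, take disjoint sets $I_k\subset\mathbb N$ with $|I_k|=2^{2^k}$, $k\ge1$. Let $E$ be the closed convex hull in $c_0$ of $0$ and the vectors $2^{-k}e_j$, $j\in I_k$. This set is compact, and

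$$\sigma_\infty(E,r_\alpha)\ge\sup_k2^{2^k}2^{-k\alpha}=\infty.$$

By Kashin's estimate [18], for $M\ge2$ and $l\ge1$ some subspace of $\ell^\infty_M$ of dimension at most $l$ lies within $c\sqrt{(\log M)/l}$ of every coordinate vector, where $c$ is absolute. For each $k$ with $2^k\le n$, use such a subspace in the block $I_k$, with $l=\lfloor2^{-k}n\rfloor$. The total dimension is at most $n$. The generators in these blocks are approximated within $c\sqrt{2/n}$, and the other generators have norm less than $1/n$. Hence $d_n(E)=O(n^{-1/2})$. □

Finally, simplices can be measured in the range of $f$ instead of in $E$. The function $\omega$ then depends on the range, but no Lipschitz condition is needed and convexity can be weakened.

**Theorem 4.3** *Let $(f,T,S)$ be a problem on $E$, with any closed convex cone $C$. Suppose that $f(x,y,\cdot)$ is naturally $C$-quasiconvex on $S(x)$ for every feasible pair. Then (2) has a solution for some continuous nondecreasing $\omega$ with $\omega(0)=0$.*

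*Proof* The set $F:=\operatorname{co}f(E\times T(E)\times E)$ is totally bounded for $|\cdot|_C$. By Lemma 2.1, choose $r$ with $\sigma_\infty(F,r)\le1$ for this seminorm, and put $K:=2^{10}$.

Suppose that no feasible pair satisfies $m_K(f(x,y,\cdot))\le0$ on $S(x)$, and take $g$, $u_j$, $x'$ from Lemma 3.1. Natural quasiconvexity and induction give $z_0\in\operatorname{co}\{g(u_j)\}$ with $g(x')\le z_0$. Then $m_K(g(u_j)-z_0)>0$ for all $j$. Apply Lemma 2.3 in $F$, with $A$ the map $\Phi$ that Lemma 2.4 provides for these vectors. We get $K<2^{10}$, a contradiction. Thus (10) with $\sigma=1$ gives the required $\omega$. □

*Remark 4.1* Theorem 4.3 yields [3, Theorem 3.1] for normed $X$ and $Z$. Let $f$ be properly $C$-quasiconvex in $u$, and apply the theorem to $f(x,y,u)-f(x,y,x)$. Let $g(u)$ denote this difference at the solution. For $u\in S(\bar x)$, [3, Lemma 2.1] gives a point $v$ of the segment $[\bar x,u]$ with $g(v)\le g(\bar x)=0$ and $g(v)\le g(u)$. Then $\lambda(g(v))=0$, so $\gamma(g(v))=0$ by (2). Hence $g(u)\ge g(v)\ge0$, and (1) follows.

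## 5 Stability

In this section, $Y$ is a Banach space, $(Z,C)$ is of class $p$, $\sigma_p(E,r)<\infty$, and $\omega$ is given by (10). We write $d_H$ for the Hausdorff distance.

Let $\mathcal M$ be the set of admissible problems on $E$. We give it the metrizable topology of uniform convergence of $f$ in norm and of $T$ and $S$ in $d_H$. Let $\psi(f,T,S)$ be the set of feasible pairs satisfying (2).

**Theorem 5.1** *The map $\psi:\mathcal M\to2^{E\times D}$ is upper semicontinuous, with nonempty compact values.*

*Proof* The values are nonempty by Theorem 3.1. For the rest we adapt the argument of [3, Theorem 5.1]. Let $(f_n,T_n,S_n)\to(f,T,S)$ and $(x_n,y_n)\in\psi(f_n,T_n,S_n)$. It suffices to find a subsequence converging to a point of $\psi(f,T,S)$.

We may assume that $x_n\to x$. Uniform convergence and upper semicontinuity give $\operatorname{dist}(x_n,S(x))\to0$ and $\operatorname{dist}(y_n,T(x))\to0$. So $x\in S(x)$ and, along a subsequence, $y_n\to y\in T(x)$.

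Let $u\in S(x)$. Lower semicontinuity of $S$ and uniform convergence provide $u_n\in S_n(x_n)$ with $u_n\to u$. Then $|f_n(x_n,y_n,u_n)-f(x,y,u)|_C\to0$, and (2) passes to the limit. □

*Remark 5.1* It matters that $\omega$ does not depend on the problem. For $f_t(x,u)=(u-x,\,t(x-u))$ on $[0,1]$, every point has a finite trade-off constant when $t>0$, while only $0$ is efficient when $t=0$. The benefit of fixing a trade-off bound in advance was pointed out for Geoffrion's notion in [19].

For optimization problems, $\omega$ also gives a rate of stability. Call $x\in S_0$ *efficient for $(g,S_0)$* if $u\in S_0$ and $g(u)\le g(x)$ imply $g(u)\ge g(x)$.

**Theorem 5.2** *Let $g:E\to Z$ be $C$-convex and $1$-Lipschitz, let $S_0\subset E$ be closed and convex, and let $x_0\in S_0$. For each $t\in(0,1]$ there is an efficient point $x_t$ for $(g,S_0)$ such that:*

(i) *$\lambda(g(x_t)-g(x_0))\le2\omega(t\operatorname{diam}E)$. If $x_0$ is efficient, then $|g(x_t)-g(x_0)|_C\to0$ as $t\to0$.*

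(ii) *Let $\tilde g:E\to Z$ be continuous with $\sup_E\|\tilde g-g\|\le\varepsilon$, and let $\tilde S\subset E$ be nonempty and closed with $d_H(\tilde S,S_0)\le\varepsilon$. Then some efficient point $\tilde x$ for $(\tilde g,\tilde S)$ satisfies*

$$|\tilde g(\tilde x)-g(x_t)|_C\le2\varepsilon+\frac2t\,\omega(4\varepsilon).$$

*Proof* The function $b(u):=\lambda(g(u)-g(x_0))$ is convex and $1$-Lipschitz. The space $Z\oplus_p\mathbb R$ with the cone $C\times\mathbb R_+$ is of class $p$, and $G:=\frac12(tg,b)$ is convex for this cone and $1$-Lipschitz. Let $x_t$ be the solution given by Theorem 3.1 for $f(x,u)=G(u)-G(x)$ and $S\equiv S_0$.

For $u\in S_0$ and $z:=g(u)-g(x_t)$, we have $b(u)-b(x_t)\le\lambda(z)$. So $f(x_t,u)$ has loss at most $\lambda(z)$ and gain at least $t\gamma(z)/2$. Therefore

$$\gamma(g(u)-g(x_t))\le\frac2t\,\omega\big(\lambda(g(u)-g(x_t))\big),\quad\forall u\in S_0.\tag{15}$$

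In particular, $x_t$ is efficient.

The vector $f(x_t,x_0)$ has gain at least $b(x_t)/2$ and loss at most $t\operatorname{diam}E$. This proves the estimate in (i). Every cluster point $x^*$ of $x_t$ as $t\to0$ then satisfies $g(x^*)\le g(x_0)$. If $x_0$ is efficient, this forces $|g(x^*)-g(x_0)|_C=0$, and compactness gives the rest of (i).

For (ii), choose $v\in\tilde S$ with $\|v-x_t\|\le\varepsilon$. The sets $\{u\in\tilde S:\tilde g(u)\le\tilde g(u')\}$, $u'\in\tilde S$, are nonempty and compact. Zorn's lemma therefore gives an efficient point $\tilde x$ for $(\tilde g,\tilde S)$ with $\tilde g(\tilde x)\le\tilde g(v)$. Hence

$$\lambda(\tilde g(\tilde x)-g(x_t))\le2\varepsilon.$$

Choose $u\in S_0$ with $\|u-\tilde x\|\le\varepsilon$. Then $\|g(u)-\tilde g(\tilde x)\|\le2\varepsilon$, so $\lambda(g(u)-g(x_t))\le4\varepsilon$. By (15),

$$\gamma(\tilde g(\tilde x)-g(x_t))\le2\varepsilon+\frac2t\,\omega(4\varepsilon).\qquad\square$$
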